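# On the estimation of weighted densities when the number of components has an unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum of a random number $N$ of i.i.d. variables with density $f$ and distribution function $F$ has density $g=w(F)f$, where $w$ is the derivative of the generating function of $N$. Plug-in estimators of $g$ require the law of $N$. We assume only a bound on $\mathbb E N^\alpha$ for some $\alpha\ge1$, and supplement a large sample from $f$ with $m$ observations from $g$. Over Besov balls, the minimax $\mathbb L_p$ risk is, up to constants, the risk for $f$ plus an extra term. This term is $\sqrt{\log m/m}$ for $p<2$, $\log m/\sqrt m$ for $p=2$, and $m^{-(\alpha-1+1/p)/(2\alpha-1)}$ for $p>2$. For $p\le2$ we find its exact constant and attain it without knowing $\alpha$. For $p>2$, adaptation to $\alpha$ costs a logarithmic factor, which we determine.

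**Key words and phrases:** weighted density, parallel system, series system, ranks, plug-in approach, exact minimax constant, adaptation.

## 1 Introduction

### 1.1 Problem statement

Let $f$ be a density on $[-b,b]$ with distribution function $F$. Let $N$ be a positive random integer and put $a_k=\mathbb P(N=k)$. The maximum of $N$ draws from $f$, independent of each other and of $N$, has density
$$g(x)=w(F(x))f(x),\qquad w(u)=\sum_{k\ge1}ka_ku^{k-1}.\tag{1.1}$$
Navarro, Chesneau and Fadili (2012) estimate $g$ from a sample of $f$ when $w$ is known. We ask how many observations of $g$ are needed to replace the knowledge of $w$.

Accordingly, both $f$ and the law of $N$ are unknown. We observe two independent i.i.d. samples
$$X_1,\dots,X_{2n}\sim f,\qquad Y_1,\dots,Y_m\sim g,\qquad m\le n,$$
and we estimate $g$. No value of $N$ is observed.

### 1.2 Motivating examples

**Example 1.1 (Parallel systems).** The $X_i$ are lifetimes of components, which are cheap to test. The $Y_i$ are lifetimes of complete systems, each containing an unrecorded number of working components in parallel.

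**Example 1.2 (Series systems).** A specimen fails as soon as one of its $N$ flaws does, and the flaws cannot be counted. Its lifetime is a minimum, and changing $x$ into $-x$ gives (1.1).

### 1.3 Previous work

For a known Lipschitz weight, Navarro et al. (2012) show that the $\mathbb L_p$ rates of wavelet block thresholding pass from $f$ to $g$. Comte and Rebafka (2012, 2016) obtain oracle inequalities in the related pile-up model, also with a known weight. An unknown $w$ is the relative density of the two samples, and estimating it by smoothing ranks is classical (see Handcock and Morris, 1999).

When $F$ is known, $-\log F(Y_1)$ is a mixture of exponential variables, a model studied by Jewell (1982). Gao, Li and Wellner (2010) show that Laplace transforms of probability measures have entropy of order $|\log\varepsilon|^3$ in $\mathbb L_2([0,1])$. In the usual entropy equation, this corresponds to the rate $(\log m)^{3/2}/\sqrt m$. Exact constants for functions analytic in a strip are given by Golubev, Levit and Tsybakov (1996) and Guerre and Tsybakov (1998).

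### 1.4 Contributions and relation to prior work

We determine the minimax rate for every $p\in[1,\infty)$ and $\alpha\ge1$, the exact constant of the extra term for $p\le2$, and the cost of not knowing $\alpha$. To our knowledge, these results are new even when $f$ is known. They imply that, for $p\le2$, a vanishing proportion of system lifetimes suffices to recover the rate available with a known weight.

The results for a strip do not cover (1.1), because $w$ may be singular at $u=1$. This singularity produces the second logarithm at $p=2$ and the polynomial loss for $p>2$.

Our estimator uses a conformal change of variable and a sinc kernel with a Gaussian window. Both devices come from numerical analysis (Stenger, 1993; Schmeisser and Stenger, 2007). We add a frequency cut-off that decreases towards the singularity, and a polynomial correction fitted there. We do not treat the pile-up model or the case $m>n$.

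### 1.5 Paper organization

Section 2 constructs the estimator. Section 3 states and proves the results, and ends with an application.

## 2 Estimators

### 2.1 A kernel for generating functions

For $0<u<1$, let
$$\zeta(u)=\log\frac{1+\sqrt u}{1-\sqrt u},\qquad\text{so that}\qquad \zeta'(u)=\frac1{\sqrt u\,(1-u)}.$$
The inverse of $\zeta$ is $U(z)=\tanh^2(z/2)$. The function $\tanh(z/2)$ maps the strip $S=\{|\operatorname{Im}z|<\pi/2\}$ conformally onto the unit disc. Composition with $U$ therefore identifies analytic functions on the disc with even analytic functions on $S$. On $\bar S$,
$$|1-U(z)|\asymp e^{-|\operatorname{Re}z|},\qquad U'(z)=\tanh(z/2)\,(1-U(z)).\tag{2.1}$$

If $V$ has density $w$, then $\zeta(V)$ has density $w(U)U'$ on $(0,\infty)$. This function is odd and analytic on $S$. We therefore define, for $\Omega\ge1$,
$$K(x)=e^{-x^2}\frac{\sin\Omega x}{\pi x},\qquad D(z,y)=K(z-y)-K(z+y),$$
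$$\mathcal K_\Omega(u,v)=\zeta'(u)\,D(\zeta(u),\zeta(v)).$$

### 2.2 Plug-in rank estimator

Let $\eta_1,\eta_2$ be independent uniform variables on $(0,1)$, independent of the data. Set
$$\hat F_1(x)=\frac{\eta_1+\sum_{i\le n}\mathbf 1_{\{X_i\le x\}}}{n+1},\qquad \hat F_2(x)=\frac{\eta_2+\sum_{i>n}\mathbf 1_{\{X_i\le x\}}}{n+1},\qquad \hat V_i=\hat F_1(Y_i).$$
Given $\alpha\ge1$, let
$$d=\lfloor\alpha\rfloor-1,\qquad \delta=m^{-1/(2\alpha-1)},\qquad \Omega(u)=1+\frac1\pi\log\big(m(1-u)^{2\alpha-1}\big).$$
Note that $\Omega(u)\ge1$ for $u\le1-\delta$.

Fix Lipschitz functions $\lambda_0,\dots,\lambda_d$ on $[0,\infty)$ that vanish on $[1,\infty)$ and satisfy $\int_0^1\lambda_j(x)x^l\,dx=\mathbf 1_{\{j=l\}}$ for $0\le j,l\le d$. We estimate the Taylor polynomial of $w$ at $1$ by
$$\hat P(u)=\sum_{j=0}^d\hat c_j\Big(\frac{1-u}\delta\Big)^j,\qquad \hat c_j=\frac1{m\delta}\sum_{i=1}^m\lambda_j\Big(\frac{1-\hat V_i}\delta\Big).$$
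The estimator of the weight is
$$\hat w(u)=\hat P(u)+\mathbf 1_{\{u\le1-\delta\}}\Big(\frac1m\sum_{i=1}^m\mathcal K_{\Omega(u)}(u,\hat V_i)-\int_0^1\mathcal K_{\Omega(u)}(u,v)\hat P(v)\,dv\Big).$$
It uses the data only through ranks and does not depend on $p$.

Finally, let $\hat f$ be any estimator of $f$ based on $X_{n+1},\dots,X_{2n}$, such as the block thresholding estimator used by Navarro et al. (2012). We set
$$\hat g(x)=\hat w(\hat F_2(x))\,\hat f(x).\tag{2.2}$$

## 3 Estimator convergence rates

Fix $p\in[1,\infty)$ and write $\mathcal R(\hat g,g)=(\mathbb E\|\hat g-g\|_p^p)^{1/p}$. We make two assumptions.

**(A.1)** $f\in\mathcal F$, the set of densities in a Besov ball $B^s_{q,r}(M)$ on $[-b,b]$. Here $q,r\ge1$, $s>1/q$, and the uniform density is interior to the ball.

**(A.2)** $w\in\mathcal W_\alpha$, the set of weights (1.1) with $\mathbb EN^\alpha\le H$. Here $\alpha\ge1$ and $H>1$.

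Let $\varphi_n$ be the minimax risk for estimating $f\in\mathcal F$ from $n$ observations. The class $\mathcal F$ is uniformly bounded and equicontinuous. Moreover $\varphi_n\ge cn^{-s/(2s+1)}$, and this is the exact order when $q\ge p$ (Donoho et al., 1996; Härdle et al., 1998, Chapter 10).

Let $R_{n,m}=\inf_{\tilde g}\sup_{\mathcal F\times\mathcal W_\alpha}\mathcal R(\tilde g,g)$ be the minimax risk in our problem, and put
$$\psi_m=\psi_m(\alpha)=\begin{cases}\sqrt{\log m/m},&p<2,\\ \log m/\sqrt m,&p=2,\\ m^{-(\alpha-1+1/p)/(2\alpha-1)},&p>2.\end{cases}$$
With $\mu_p$ the $p$-th absolute moment of the standard normal law, define
$$\kappa_p(f,w)=\begin{cases}\displaystyle\frac1\pi\bigg(\mu_p\int_{\{0<F<1\}}\Big(\frac{fg}{\sqrt F\,(1-F)}\Big)^{p/2}dx\bigg)^{1/p},&p<2,\\[3mm] \displaystyle\frac1\pi\Big(\frac{f(b)\,\mathbb EN}{2(2\alpha-1)}\Big)^{1/2},&p=2.\end{cases}$$

**Theorem 3.1.** *Assume (A.1) and (A.2).*

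*(i) There are $c,C,m_0>0$ such that, for all $n\ge m\ge m_0$,*
$$c(\varphi_{3n}+\psi_m)\le R_{n,m}\le C(\varphi_n+\psi_m).$$

*(ii) If $p\le2$, $n\ge m\to\infty$ and $\varphi_n=o(\psi_m)$, then*
$$R_{n,m}/\psi_m\longrightarrow\sup_{\mathcal F\times\mathcal W_\alpha}\kappa_p(f,w).$$

For comparison, the $Y_i$ alone cannot give a better rate than $m^{-s/(2s+1)}$, as the case $N\equiv1$ shows. If $w$ were known only to be Lipschitz, the rate could not be better than $m^{-1/3}$, even with $f$ known and uniform.

The theorem follows from the upper bound in Section 3.1 and the lower bound in Section 3.2. Throughout, $m$ is large. Constants may depend on $p$, $\mathcal F$, $H$ and an upper bound for $\alpha$. For a random variable $Z$, we write $\|Z\|_{(p)}=(\mathbb E|Z|^p)^{1/p}$.

We also put $\omega=(f\circ F^{-1})^{p-1}$. These functions are bounded and equicontinuous on $(0,1]$, uniformly over $\mathcal F$. Indeed, if $|f(x)-f(x')|\ge a$, then $f\ge a/2$ on an interval between $x$ and $x'$ whose length depends only on $a$. Hence $|F(x)-F(x')|$ is bounded below. In this notation,
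$$\kappa_p^p=\frac{\mu_p}{\pi^p}\int_0^1(w\zeta')^{p/2}\omega\quad(p<2),\qquad \kappa_2^2=\frac{w(1)\omega(1)}{2\pi^2(2\alpha-1)}.\tag{3.1}$$

### 3.1 Upper bound

**Theorem 3.2.** *Uniformly over $\mathcal F\times\mathcal W_\alpha$ and $n\ge m$, as $m\to\infty$, the estimator (2.2) satisfies*
$$\mathcal R(\hat g,g)\le C\,\mathcal R(\hat f,f)+C\frac{(\log m)^4}{\sqrt n}+\begin{cases}(\kappa_p(f,w)+o(1))\,\psi_m,&p\le2,\\ C\psi_m,&p>2.\end{cases}$$

The proof uses one lemma on ranks and one on the kernel.

The variables $V_i=F(Y_i)$ are i.i.d. with density $w\le H$. Almost surely $\hat V_i=\Gamma(V_i)$, where
$$\Gamma(v)=\frac{\eta_1+\sum_{i\le n}\mathbf 1_{\{F(X_i)\le v\}}}{n+1}$$
is independent of the $V_i$. Write $\sigma=1-\sqrt v$. For $0<t\le1$, let $\mathcal T_t$ be the set of functions $T(v)=\Phi(\sigma)$ with $\Phi$ Lipschitz and
$$|\Phi(\sigma)|\le e_t(v):=\frac t{(t+\sigma)^2},\qquad|\Phi'(\sigma)|\le\frac t{(t+\sigma)^3}.$$

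**Lemma 3.3.** *Let $T\in\mathcal T_t$. If $t\ge1/n$, then*
$$\|T(\Gamma(v))-T(v)\|_{(p)}\le C(nt)^{-1/2}e_t(v).\tag{3.2}$$
*If $t\ge1/m$, then*
$$\Big\|\frac1m\sum_iT(V_i)-\int_0^1 Tw\Big\|_{(p)}\le\frac C{\sqrt{mt}},\qquad\Big\|\frac1m\sum_i\big(T(\hat V_i)-T(V_i)\big)\Big\|_{(p)}\le\frac C{\sqrt{nt}}.\tag{3.3}$$

*Proof.* We may assume $p\ge2$. Rosenthal's (1970) inequality states that i.i.d. centered variables satisfy
$$\Big\|\sum_{i\le k}Z_i\Big\|_{(p)}\le C\big(k^{1/2}\|Z_1\|_{(2)}+k^{1/p}\|Z_1\|_{(p)}\big).$$
It gives $\|\Gamma(v)-v\|_{(4p)}\le C(\sqrt{v(1-v)/n}+1/n)$.

Let $\Sigma=1-\sqrt{\Gamma(v)}$. Use $|\sqrt x-\sqrt v|\le|x-v|/\sqrt v$ when $v\ge1/n$, and $|\sqrt x-\sqrt v|\le|x-v|^{1/2}$ otherwise. This yields
$$\|\Sigma-\sigma\|_{(4p)}\le C\sqrt{(t+\sigma)/n}.$$
On the event $|\Sigma-\sigma|\le(t+\sigma)/2$, we have $|\Phi(\Sigma)-\Phi(\sigma)|\le8t(t+\sigma)^{-3}|\Sigma-\sigma|$. This contributes at most $C(nt)^{-1/2}e_t(v)$. The complementary event has probability at most $C(n(t+\sigma))^{-2p}$, and the difference is always at most $2/t$. It therefore contributes at most $C(nt)^{-2}e_t(v)$. This proves (3.2).

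We have $e_t\le1/t$ and $\int e_tw\le C$. Rosenthal's inequality thus gives the first bound in (3.3) for any function dominated by $e_t$. In particular, $\|m^{-1}\sum_ie_t(V_i)\|_{(p)}\le C$. The second bound follows by conditioning on the $V_i$ and applying Minkowski's inequality and (3.2). ∎

**Lemma 3.4.** *Let $\Omega\ge1$, $0<u<1$ and $t=1-u$.*

*(a) $\mathcal K_\Omega(u,\cdot)\in C\Omega^3\,\mathcal T_t$.*

*(b) Let $0\le\nu\le\alpha$. Suppose that $\rho$ is analytic in the unit disc, continuous on its closure, and satisfies $|\rho(v)|\le(|1-v|+t)^\nu$ there. Then*
$$\Big|\int_0^1\mathcal K_\Omega(u,v)\rho(v)\,dv-\rho(u)\Big|\le C\min(\Omega,u^{-1/2})\,t^\nu e^{-\pi\Omega/2}.$$

*(c) Uniformly over $w\in\mathcal W_1$,*
$$\int_0^1\mathcal K_\Omega(u,v)^2w(v)\,dv=\frac\Omega\pi w(u)\zeta'(u)+O\Big(\frac{\log2\Omega}{u(1-u)}\Big).$$

*Proof.* Put $z=\zeta(u)$ and $y=\zeta(v)$. Then $t\asymp e^{-z}$, $\sigma\asymp e^{-y}$ and $\sqrt u\asymp\min(z,1)$. For real $x$ and $j\le2$,
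$$|K^{(j)}(x)|\le C\Omega^{j+1}e^{-x^2/2},\qquad|K(x)|\le e^{-x^2}\min(\Omega,1/|x|).$$
Using also $\int\sin^2(\Omega x)/(\pi x)^2\,dx=\Omega/\pi$, we get
$$\int K^2=\frac\Omega\pi+O(1),\qquad\int\big(|K(x)|+|x|K(x)^2\big)e^{|x|}dx\le C\log2\Omega.\tag{3.4}$$

(a) For $z\le1$, write $D(z,y)=-\int_{-z}^zK'(y+x)\,dx$. For $z>1$, bound the two terms of $D$ separately. In both cases,
$$|D|+|\partial_yD|\le C\Omega^3\min(z,1)\,e^{-(z-y)^2/4}\le C\Omega^3\sqrt u\,\min(\sigma/t,t/\sigma)^2.$$
Multiplying by $\zeta'(u)$ and using $|dy/d\sigma|\le2/\sigma$ gives (a).

(b) The function $h=\rho(U)U'$ is odd. The difference to be bounded therefore equals $\zeta'(u)\Theta(z)$, where $\Theta=K*h-h$.

In $K*h$, move the line of integration to $\operatorname{Im}y=-\pi/2$ and split the sine into two exponentials. Then move the term containing $e^{i\Omega(y-z)}$ to $\operatorname{Im}y=\pi/2$. Its pole at $y=z$ contributes $h(z)$, so
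$$\Theta(z)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\operatorname{Im}y=\pm\pi/2}\frac{e^{\pm i\Omega(y-z)-(y-z)^2}}{y-z}\,h(y)\,dy.$$
By (2.1),
$$|\Theta(z)|\le Ce^{-\pi\Omega/2}\int e^{-(x-z)^2}e^{-|x|}(e^{-|x|}+t)^\nu dx\le Ce^{-\pi\Omega/2}t^{\nu+1}.$$
This gives the bound with the factor $u^{-1/2}$, which suffices for $z\ge1$. The same integral formula gives $|\Theta'|\le C\Omega e^{-\pi\Omega/2}$ on $\mathbb R$. Since $\Theta(0)=0$, the bound with the factor $\Omega$ follows for $z\le1$.

(c) Now let $h=w(U)U'$. The integral equals $\zeta'(u)^2\int_0^\infty D(z,y)^2h(y)\,dy$. Since $|w|\le H$ on the disc, (2.1) and Cauchy's estimate give $|h(y)|+|h'(y)|\le Ce^{-|y|}$ on $\mathbb R$. By (3.4), the two squared terms in $D^2$ contribute
$$\int_{\mathbb R}K(z-y)^2|h(y)|\,dy=\frac\Omega\pi h(z)+O(e^{-z}\log2\Omega).$$
For $y>0$ we have $h(y)\le Cy$, so $|K(z+y)|h(y)\le Ce^{-z}$. Hence the cross term is also $O(e^{-z}\log2\Omega)$. Since $\zeta'(u)h(z)=w(u)$, this proves (c). ∎

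**Proof of Theorem 3.2.**

*Step 1: the polynomial.* Let $P$ be the Taylor polynomial of $w$ at $1$, of degree $d$. On the closed disc, the corresponding Taylor remainder of $v^{k-1}$ is at most
$$\min\{(k|1-v|)^{d+1},\,2(k|1-v|)^d\}\le2(k|1-v|)^{\alpha-1}.$$
Hence $|w(v)-P(v)|\le2H|1-v|^{\alpha-1}$.

The function $T_j(v)=\delta^{-1}\lambda_j((1-v)/\delta)$ belongs to $C\mathcal T_\delta$, and $c_j=\int_0^1T_jP$ is the coefficient of $((1-v)/\delta)^j$ in $P$. Since $(m\delta)^{-1/2}=\delta^{\alpha-1}$, the remainder bound and (3.3) give $\|\hat c_j-c_j\|_{(p)}\le C\delta^{\alpha-1}$. As $d\le\alpha-1$, it follows that
$$|w(v)-\hat P(v)|\le\xi\,(|1-v|+\delta)^{\alpha-1}\qquad(|v|\le1),\tag{3.5}$$
where $\xi=2H+\delta^{1-\alpha}\sum_j|\hat c_j-c_j|$ satisfies $\|\xi\|_{(p)}\le C$.

*Step 2: pointwise bounds.* Let $t=1-u$. If $t<\delta$, then (3.5) gives
$$\|\hat w(u)-w(u)\|_{(p)}\le C(m\delta)^{-1/2}.\tag{3.6}$$
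If $t\ge\delta$, abbreviate $\Omega=\Omega(u)$ and $\mathcal K=\mathcal K_\Omega(u,\cdot)$. Then
$$\hat w(u)-w(u)=Z(u)+\frac1m\sum_i\big(\mathcal K(\hat V_i)-\mathcal K(V_i)\big)+\Big(\int_0^1\mathcal K\,(w-\hat P)-(w-\hat P)(u)\Big),$$
where $Z(u)=m^{-1}\sum_i\mathcal K(V_i)-\int_0^1\mathcal Kw$.

The choice of $\Omega$ ensures that $t^{\alpha-1}e^{-\pi\Omega/2}\le(mt)^{-1/2}$. Lemmas 3.3 and 3.4, with (3.5), now give
$$\|Z(u)\|_{(p)}\le\frac{C\Omega^3}{\sqrt{mt}},\qquad\|\hat w(u)-w(u)-Z(u)\|_{(p)}\le\frac{C\Omega^3}{\sqrt{nt}}+\frac{C\min(\Omega,u^{-1/2})}{\sqrt{mt}}.\tag{3.7}$$
Since $\Omega\le1+\log(mt)$, we obtain in particular $\sup_u\|\hat w(u)\|_{(p)}\le C$.

*Step 3: from $w$ to $g$.* Write
$$\hat g-g=\hat w(\hat F_2)(\hat f-f)+\big(w(\hat F_2)-w(F)\big)f+(\hat w-w)(\hat F_2)\,f.\tag{3.8}$$
The estimator $\hat w$ is independent of $(\hat F_2,\hat f)$. So the first term contributes at most $C\mathcal R(\hat f,f)$ to the risk.

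Let $X\sim f$ be a new observation. By exchangeability, $\hat F_2(X)$ is exactly uniform, as is $F(X)$. The function $T(v)=kv^{k-1}$ belongs to $C\mathcal T_{1/k}$. Integrating (3.2) when $k\le n$, and using uniformity when $k>n$, we get
$$\|T(\hat F_2(X))-T(F(X))\|_{(p)}\le Ck^{1-1/p}\min(1,\sqrt{k/n}).$$
Summing against $a_k$ bounds the contribution of the second term by $C(n^{-1/2}+n^{-(\alpha-1+1/p)})$. This is $O(n^{-1/2})$ for $p\le2$ and $O(\psi_m)$ for $p>2$.

The contribution of the third term is
$$\Big(\mathbb E\int_0^1|\hat w-w|^p\,\omega_n\Big)^{1/p},\qquad\omega_n(u)=\mathbb E\big[\omega(F(X))\mid\hat F_2(X)=u\big].\tag{3.9}$$
Given $\hat F_2(X)=u$, the variable $F(X)$ is the $\lceil(n+1)u\rceil$-th of $n+1$ uniform order statistics. Equicontinuity therefore gives $\|\omega_n-\omega\|_\infty\to0$ uniformly over $\mathcal F$. It remains to bound (3.9).

*Step 4: the case $p>2$.* We have $\Omega\le C(1+\log(t/\delta))$. So (3.6) and (3.7) give
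$$\mathbb E\int_0^1|\hat w-w|^p\le\frac{C\delta}{(m\delta)^{p/2}}+C\int_\delta^1\frac{(1+\log(t/\delta))^{3p}}{(mt)^{p/2}}\,dt\le\frac{C\delta}{(m\delta)^{p/2}}=C\psi_m^p.\tag{3.10}$$

*Step 5: the case $p\le2$.* In (3.9), the interval $t<\delta$ contributes $O(m^{-1/2})$. The term $\Omega^3/\sqrt{nt}$ in (3.7) contributes $O((\log m)^4/\sqrt n)$. The last term of (3.7) contributes $O(m^{-1/2})$ if $p<2$ and $O(\sqrt{\log m/m})$ if $p=2$. Both are $o(\psi_m)$, so only $Z$ remains.

Let $p<2$ and fix $u$. The variables $\mathcal K(V_i)$ are bounded by a power of $\log m$. Their mean is $O(1)$ by Lemma 3.4(b) with $\nu=0$. By Lemma 3.4(c), their variance is $(w(u)\zeta'(u)/\pi^2+o(1))\log m$. Lindeberg's theorem and uniform integrability give, uniformly in $w$,
$$\psi_m^{-p}\,\mathbb E|Z(u)|^p=\mu_p\pi^{-p}\big(w(u)\zeta'(u)\big)^{p/2}+o(1).$$
By Lemma 3.4(c), the left side is at most $C(u(1-u))^{-p/2}$, which is integrable. Dominated convergence and (3.1) finish this case.

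Let $p=2$. Use (3.7) for $u<(\log m)^{-6}$ and Lemma 3.4(c) elsewhere. This gives
$$m\,\mathbb E\int_0^{1-\delta}Z^2\omega_n\le\frac1\pi\int_0^{1-\delta}\Omega\,w\zeta'\omega_n+O(\log m\,\log\log m).$$
For fixed $a>0$, the range $u\le1-a$ contributes $O(\log m)$. On the remaining range, $w\omega_n/\sqrt u$ is at most $w(1)\omega(1)$ plus an error that vanishes uniformly as $m\to\infty$ and then $a\to0$. Finally,
$$\frac1{\pi^2}\int_\delta^1\log(mt^{2\alpha-1})\frac{dt}t=\frac{(\log m)^2}{2\pi^2(2\alpha-1)}.$$
In view of (3.1), this completes the proof. ∎

### 3.2 Lower bound

The extra term is present even when $f$ is known.

**Theorem 3.5.** *If $p\le2$, then for every $f\in\mathcal F$ and $w_*\in\mathcal W_\alpha$,*
$$\liminf_{m\to\infty}\ \psi_m^{-1}\inf_{\tilde g}\sup_{w\in\mathcal W_\alpha}\mathcal R(\tilde g,g)\ge\kappa_p(f,w_*).$$
*If $p>2$ and $f$ is uniform, the left side is positive.*

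For $p\le2$, we perturb the weight by many copies of the kernel. The main task is to check that the perturbed weight still has non-negative Taylor coefficients, so that it comes from a law of $N$.

**Proof of Theorem 3.5.** With $f$ fixed, the $X_i$ carry no information on $w$, and observing the $Y_i$ is equivalent to observing the $V_i$. Moreover,
$$\|\tilde g-g\|_p^p\ge\int_0^1|\tilde w-w|^p\omega,\qquad\tilde w=(\tilde g/f)\circ F^{-1}.$$
Steps 1 to 4 treat $p\le2$. In these steps, constants may depend on a small fixed $\varepsilon>0$.

*Step 1: construction.* Put $\beta=\alpha+\varepsilon$. Since $H>1$, there is a law $(a_k')$ with $a_k'\ge ck^{-\beta-1}$ and $\sum k^\alpha a_k'<H$. Let $(a_k^*)$ be the law associated with $w_*$, and let $w_0$ be the weight of $a_k^0=(1-\varepsilon)a_k^*+\varepsilon a_k'$. Then
$$ka_k^0\ge ck^{-\beta},\qquad\sum_kk^\alpha a_k^0<H,\qquad w_0\ge\max\{c,(1-\varepsilon)w_*\}.\tag{3.11}$$
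Set $h_0=w_0(U)U'$ and
$$J=\{u\in[\varepsilon,1):m^{1-2\varepsilon}(1-u)^{2\beta-1}\ge1\},\qquad\Omega_*(u)=\frac1\pi\log\big(m^{1-\varepsilon}(1-u)^{2\beta-1}\big).$$
On $J$, we have $\Omega_*\asymp\log m$.

Take a grid $(z_j)$ of mesh $(\log m)^{-2}$ in $\zeta(J)$. It has $O((\log m)^3)$ points. Put $u_j=U(z_j)$, $t_j=1-u_j$ and $\Omega_j=\Omega_*(u_j)$, and define
$$\rho_j(v)=\mathcal K_{\Omega_j}(v,u_j),\qquad\theta_j=\Big(\frac{\pi h_0(z_j)}{m\Omega_j}\Big)^{1/2},\qquad\chi_j=\theta_j\Big(\rho_j-w_0\int_0^1\rho_j\Big).$$
Then $\int_0^1\chi_j=0$ and $h_0(z_j)\asymp t_j$. By (3.4), $\int_0^1\rho_j=O(\log\log m)$.

*Step 2: the perturbed weights are admissible.* The function $\rho_j(U(y))=D(y,z_j)/U'(y)$ is even, analytic for $|\operatorname{Im}y|<\pi$, and bounded on $S$. So $\rho_j$ extends to a bounded analytic function on the disc, say $\rho_j(v)=\sum_{k\ge1}\gamma_{j,k}v^{k-1}$. Within distance $1/\Omega_j$ of $\partial S$,
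$$|\rho_j(U(y))|\le C\Omega_j\,e^{\pi\Omega_j/2}\exp\big(|\operatorname{Re}y|-(|\operatorname{Re}y|-z_j)^2\big).$$

Let $|v|=1$ with $v\ne1$. Near $v$ we have $|\zeta'|\le C/|1-v|$. A branch of $\zeta$ therefore maps the disc of center $v$ and radius $c|1-v|/\Omega_j$ into that neighborhood of $\partial S$. By Cauchy's estimate and (2.1), for each fixed $l\ge0$,
$$|\rho_j^{(l)}(v)|\le C\Omega_j^{l+1}e^{\pi\Omega_j/2}\,|1-v|^{-l-1}\exp\Big(-\frac12\log^2\frac{|1-v|}{t_j}\Big).$$
The right side tends to $0$ as $v\to1$. Its integral over the unit circle is at most $C\Omega_j^{l+1}e^{\pi\Omega_j/2}t_j^{-l}$.

Apply Cauchy's formula for $\gamma_{j,k}$ on the circle, once directly and once after $l=\lceil\beta\rceil$ integrations by parts. This gives
$$|\gamma_{j,k}|\le C\Omega_j^{l+1}e^{\pi\Omega_j/2}\min\{1,(kt_j)^{-l}\}\le C\Omega_j^{l+1}e^{\pi\Omega_j/2}(kt_j)^{-\beta}.$$
Now $e^{\pi\Omega_j/2}=m^{(1-\varepsilon)/2}t_j^{\beta-1/2}$ and $\theta_j\le C(t_j/m)^{1/2}$. Hence
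$$\theta_j|\gamma_{j,k}|\le Cm^{-\varepsilon/3}k^{-\beta}.$$
By (3.11), each Taylor coefficient of $\chi_j$ is, in absolute value, at most $Cm^{-\varepsilon/3}$ times the corresponding coefficient of $w_0$.

Fix $A>0$. Uniformly over $|\tau_j|\le A$ and over $k$, the function
$$w_\tau=w_0+\sum_j\tau_j\chi_j$$
thus has coefficients $(1+o(1))ka_k^0$. It integrates to $1$, so it belongs to $\mathcal W_\alpha$ for large $m$. Also, $w_\tau/w_0\to1$ and $\chi_j/w_0\to0$ uniformly on $[0,1]$.

*Step 3: information and size of one perturbation.* We have
$$\int_0^1\frac{\rho_j^2}{w_0}=\int_0^\infty\frac{D(y,z_j)^2}{h_0(y)}\,dy.$$
For $y\le\zeta(\varepsilon)/2$, we have $|D(y,z_j)|\le C\min(1,\Omega_j^2y)$ and $h_0(y)\ge cy$. This range contributes $O(\log\Omega_j)$.

For larger $y$, the function $1/h_0$ and its derivative are $O(e^y)$, and $K(y+z_j)/h_0(y)$ is bounded. By (3.4), this range contributes $\Omega_j/(\pi h_0(z_j))+O(e^{z_j}\log\Omega_j)$. Therefore, uniformly in $j$,
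$$m\int_0^1\frac{\chi_j^2}{w_0}=m\theta_j^2\Big(\int_0^1\frac{\rho_j^2}{w_0}-\Big(\int_0^1\rho_j\Big)^2\Big)\longrightarrow1.\tag{3.12}$$

Let $u\in J$, and let $z_j$ be the grid point nearest to $\zeta(u)$. Since $\Omega_j|\zeta(u)-z_j|\to0$, we have $\rho_j(u)=(1+o(1))\zeta'(u)\Omega_j/\pi$. Thus, uniformly on $J$,
$$\chi_j(u)^2=(1+o(1))\frac{w_0(u)\zeta'(u)\Omega_*(u)}{\pi m}.\tag{3.13}$$

*Step 4: the Bayes risk.* In the model $\mathcal N(\vartheta,1)$ with loss $|\cdot|^p$, the supremum of the Bayes risks of finitely supported priors is $\mu_p$. Choose such a prior $\Pi$ with Bayes risk greater than $(1-\varepsilon)\mu_p$. Let the $\tau_j$ be i.i.d. with law $\Pi$.

Fix $u\in J$ and its nearest index $j$, and reveal all $\tau_i$ with $i\ne j$. This can only decrease the Bayes risk for $w_\tau(u)$. The observations then have density $\bar w+\tau_j\chi_j$, with $\bar w$ known.

By Step 2 and (3.12), $\|\chi_j/\bar w\|_\infty\to0$ and $m\int\chi_j^2/\bar w\to1$. Expanding the logarithm and applying Lindeberg's theorem shows that, under $\bar w$, the likelihood ratios
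$$L_\vartheta=\prod_{i=1}^m\Big(1+\vartheta\,\frac{\chi_j}{\bar w}(V_i)\Big)$$
converge jointly in law to $e^{\vartheta G-\vartheta^2/2}$, with $G$ standard normal.

The Bayes risk for $\tau_j$ equals $\mathbb E_{\bar w}\min_x\sum_\vartheta\Pi(\vartheta)|x-\vartheta|^pL_\vartheta$. The integrand is a non-negative continuous function of $(L_\vartheta)$. So this risk eventually exceeds $(1-\varepsilon)\mu_p$. The argument applies along any sequence of indices $j$ and revealed values, so the bound is uniform in both.

Multiply by $|\chi_j(u)|^p$, use (3.13), and integrate over $J$. Every estimator then satisfies
$$\sup_{w\in\mathcal W_\alpha}\mathcal R(\tilde g,g)^p\ge(1-\varepsilon-o(1))\,\mu_p\int_J\Big(\frac{w_0\zeta'\Omega_*}{\pi m}\Big)^{p/2}\omega.$$
After division by $\psi_m^p$, the integral converges to
$$\frac{(1-\varepsilon)^{p/2}}{\pi^p}\int_\varepsilon^1(w_0\zeta')^{p/2}\omega\quad(p<2),\qquad\frac{(1-2\varepsilon)\,w_0(1)\omega(1)}{2\pi^2(2\beta-1)}\quad(p=2).$$
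Use $w_0\ge(1-\varepsilon)w_*$ and (3.1), and let $\varepsilon\to0$. This proves the claim for $p\le2$.

*Step 5: the case $p>2$.* Let $f$ be uniform, $1\le\Lambda\le\log m$ and $0<c_0\le\min(1,H-1)$. With $k=\lceil(m/\Lambda)^{1/(2\alpha-1)}\rceil$, consider
$$w_0=1,\qquad w_1(u)=1+c_0k^{-\alpha}(ku^{k-1}-1).$$
Both belong to $\mathcal W_\alpha$. The associated densities satisfy $\Delta:=\|g_1-g_0\|_p\asymp\psi_{m/\Lambda}$.

Since $\int(w_1-1)^2\le c_0^2\Lambda/m$, the Cauchy–Schwarz inequality gives $\mathbb P_1(E)^2\le e^{c_0^2\Lambda}\mathbb P_0(E)$ for every event $E$. Take $E=\{\|\tilde g-g_0\|_p\ge\Delta/2\}$. According to whether $\mathbb P_1(E)\le1/2$ or not,
$$\mathcal R(\tilde g,g_1)\ge c\Delta\qquad\text{or}\qquad\mathcal R(\tilde g,g_0)\ge c\Delta e^{-c_0^2\Lambda/p}.\tag{3.14}$$
The choice $\Lambda=1$ completes the proof. ∎

**Proof of Theorem 3.1.** For the upper bounds, apply Theorem 3.2 with an estimator $\hat f$ of maximal risk at most $2\varphi_n$. The term $(\log m)^4/\sqrt n$ is at most $C\varphi_n$, because $\varphi_n\ge cn^{-s/(2s+1)}$.

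If $N\equiv1$, then $g=f$ and the data are at most $3n$ observations from $f$. Hence $R_{n,m}\ge\varphi_{3n}$. Theorem 3.5 gives the other lower bounds, since $\kappa_p>0$ when $f$ is uniform. ∎

### 3.3 Adaptation to the tail of $N$

**Theorem 3.6.** *(i) Let $p\le2$. There is an estimator, built from $\hat f$ and the data without using $\alpha$ or $H$, that satisfies the bound of Theorem 3.2 for every $\alpha\ge1$ and $H>1$.*

*(ii) Let $p>2$, and fix $H$ and $\bar\alpha>1$. There is one estimator such that, for every $\alpha\in[1,\bar\alpha]$ and all $(f,w)\in\mathcal F\times\mathcal W_\alpha$,*
$$\mathcal R(\tilde g,g)\le C\big(\mathcal R(\hat f,f)+\psi_{m/\log m}(\alpha)\big).$$

*(iii) Let $p>2$, $1\le\alpha<\alpha'$, and let $f$ be uniform. If an estimator has risk $O(\psi_m(\alpha'))$ when $N\equiv1$, then its maximal risk over $\mathcal W_\alpha$ is at least $c\,\psi_{m/\log m}(\alpha)$ for large $m$.*

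The proof combines the preceding bounds with standard devices. These are linear aggregation (Rigollet and Tsybakov, 2007), the majority rule of Nemirovsky and Yudin (1983), and the selection and two-point arguments of Lepski (1990).

**Proof of Theorem 3.6.** (i) For $p<2$, use (2.2) with $\alpha=1$. This suffices because $\mathcal W_\alpha\subset\mathcal W_1$ and $\kappa_p$ does not involve $\alpha$.

For $p=2$, set aside $\ell=\lceil m/\sqrt{\log m}\rceil$ of the $Y_i$. Fix an enumeration of the rationals in $[1,\infty)$. From the remaining data, compute (2.2) for each of its first $\lceil\log m\rceil$ terms. Take an orthonormal basis of the span of these estimators, and estimate the coefficients of $g$ by empirical means over the $\ell$ reserved observations.

The squared risk of the resulting estimator exceeds that of any candidate by at most $\|g\|_\infty\lceil\log m\rceil/\ell=o(\psi_m^2)$. Apply Theorem 3.2 to a fixed rational exponent in $[1,\alpha]$, and then let that exponent tend to $\alpha$.

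(ii) Let $\ell=\lceil16p\log m\rceil$. Split both $(Y_i)$ and $(X_i)_{i\le n}$ into $\ell$ equal blocks, discarding remainders. For each $a$ in a grid of $[1,\bar\alpha]$ that starts at $1$ and has mesh $1/\log m$, compute $\hat w$ with exponent $a$ on each pair of blocks.

Let $\mathcal C_a$ be the set of weights in $\mathcal W_1$ that lie within $\mathbb L_p$ distance $C_0\psi_{m/\ell}(a)$ of more than half of these $\ell$ estimates. Two majorities intersect, so $\mathcal C_a$ has diameter at most $2C_0\psi_{m/\ell}(a)$. Choose $\tilde w$ in the last non-empty member of the decreasing sequence $\bigcap_{a'\le a}\mathcal C_{a'}$, and put $\tilde w=1$ if there is none.

Suppose $a\le\alpha$. For $C_0$ large, (3.10) and Markov's inequality show that each block estimate is within the stated distance of $w$ with probability at least $3/4$. Hoeffding's inequality gives $\mathbb P(w\notin\mathcal C_a)\le e^{-\ell/8}\le m^{-2p}$.

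Outside an event of probability $O(m^{-p})$, both $w$ and $\tilde w$ therefore lie in $\mathcal C_a$ for the largest grid point $a\le\alpha$. For this point, $\psi_{m/\ell}(a)\le C\psi_{m/\log m}(\alpha)$. Both weights are bounded by $H$, so $\mathcal R(\tilde w,w)\le C\psi_{m/\log m}(\alpha)$. Step 3 of the proof of Theorem 3.2, applied to $\tilde g=\tilde w(\hat F_2)\hat f$, gives (ii).

(iii) For $p>2$, the exponent $(\alpha-1+1/p)/(2\alpha-1)$ is strictly increasing in $\alpha$. Take $\Lambda=\log m$ in (3.14). If $c_0$ is small enough, the second alternative contradicts the hypothesis for large $m$, so the first holds. ∎

### 3.4 An illustrative application

Navarro et al. (2012) assume that $w$ is Lipschitz. In model (1.1), its Lipschitz constant is $w'(1)=\mathbb EN(N-1)$, so their assumption corresponds to $\alpha=2$. Suppose that $q\ge p$, in which case their rate for a known weight is $n^{-s/(2s+1)}$.

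By Theorem 3.1, this rate remains attainable with an unknown law of $N$ and $m\le n$ if and only if
$$m\gtrsim\begin{cases}n^{2s/(2s+1)}\log n,&p<2,\\ n^{2s/(2s+1)}(\log n)^2,&p=2,\\ n^{3ps/((p+1)(2s+1))},&p>2.\end{cases}$$
If $p=2$ and $m\to\infty$ is of smaller order than this threshold, the minimax mean integrated squared error is asymptotically
$$\frac{\sup_{\mathcal F\times\mathcal W_2}f(b)\,\mathbb EN}{6\pi^2}\cdot\frac{(\log m)^2}m.$$

**Remark 3.7.** The law of $N$ itself is far harder to estimate than $g$. Let $L=\lceil\log m\rceil$ and $\epsilon=\min(1,H-1)(2L)^{-\alpha}$, and consider the two generating functions
$$(1-\epsilon)u+\epsilon\,2^{-L}u^L\big((1+u)^L\pm(1-u)^L\big).$$
Their laws satisfy (A.2) and are at total variation distance $\epsilon$. Their weights differ by at most $8L\,8^{-L}=o(1/m)$ on $[0,1]$, so the data cannot distinguish them. Hence the law of $N$ cannot be estimated in total variation at a uniform rate faster than $(\log m)^{-\alpha}$.
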